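# A short proof of asymptotic normality for kernel mode estimators under ψ-weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given for the central limit theorem of Hwang and Shin (2016) on the kernel mode estimator of a stationary ψ-weakly dependent sequence. The setting is theirs: a smooth density with a nondegenerate interior mode, bounded marginal and pair densities, a smooth and rapidly decreasing kernel of order $\rho$, and a bandwidth with $nh^5\to\infty$ and $h=O(n^{-1/(2\rho+3)})$. The proof needs no uniform convergence of the density estimator or its derivatives and no inequality for higher moments. The required decay of the dependence coefficients is lowered from $O(r^{-12-\nu})$ or $O(r^{-9-\nu})$ to $O(r^{-4-\nu})$, $\nu>0$. Under this decay, a rate in probability without a logarithmic factor is obtained along the way.

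**Keywords** Weak dependence · Kernel estimator · Mode · Asymptotic normality · Convergence rate

## 1 Introduction

This note concerns the limiting distribution of the maximizer of a kernel density estimator computed from dependent data. Dependence is measured as in Doukhan and Louhichi (1999), by covariances between Lipschitz functions of the past and of the future. Under this condition, called ψ-weak dependence, Hwang and Shin (2016, Theorem 3) obtained the same normal limit as for independent data. Their bandwidth selector and their test for the mode both rest on that theorem, and it is the result we prove again.

For independent samples, the estimator and its asymptotic normality go back to Parzen (1962), with refinements by Eddy (1980) and Romano (1988). Parzen's argument has three parts. Uniform convergence of the density estimator gives consistency, uniform convergence of its second derivative linearizes the first-order condition, and a central limit theorem is applied to its first derivative. Eddy (1980) used weak convergence of a rescaled process instead. Uniform bounds are still the usual route to the mode; see Mokkadem et al. (2011) and Ba et al. (2026).

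Under weak dependence, uniform bounds are costly. Those of Ragache and Wintenberger (2006) use moments of high order, and lose a power of $n$ when the coefficients decay polynomially. Pointwise central limit theorems for density estimators were given by Coulon-Prieur and Doukhan (2000), Doukhan and Louhichi (2001) and Bardet et al. (2008). The last paper avoids blocking. However, its noncausal result for coefficients $O(r^{-a})$ requires $h=o(n^{-2/(a-4)})$, which contradicts $nh^5\to\infty$ when $a$ is near 9 or 12. Hwang and Shin (2016) follow Parzen's three steps. Their third step uses a fourth-moment inequality and treats two types of dependence separately.

We replace both uniform convergence steps by one observation. An increment of the estimation error is the integral of its derivative, so Tonelli's theorem controls it through expectations at single points. Applied to the error of the density estimator, this gives the convergence rate of the mode directly, with no preliminary consistency proof. Applied to the error of the first derivative, it gives the linearization. The remaining central limit theorem follows from one choice of blocks, which are so short that their sums are uniformly small. Only a bias and a variance have to be computed.

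Several ingredients are borrowed. Comparing the fall of the density near the mode with the error of the derivative estimator is the approach of Shi et al. (2009), also followed by Hwang and Shin (2016), where that error is bounded by its supremum. Our weighted integral is a continuous form of the peeling device (Kim and Pollard 1990; van der Vaart and Wellner 1996, Theorem 3.2.5). Blocking is due to Bernstein (1927), and blocks of length $o(\sqrt{nh})$ are familiar from the mixing case (Masry 1986, 2005). The splitting of covariances into short and long lags is standard, and appears in Doukhan and Louhichi (2001) and in Hwang and Shin (2016). No result of these papers is assumed.

Section 2 gives the dependence condition, Sect. 3 states the results, and Sect. 4 concludes. The Appendix contains two lemmas on density derivative estimators, followed by all proofs.

## 2 ψ-weakly dependent sequences

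Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence. For $G:\mathbb R^u\to\mathbb R$, write $\mathrm{Lip}(G)$ for its Lipschitz constant with respect to the $l_1$-norm.

**Definition 1** (Doukhan and Louhichi 1999) The sequence is *ψ-weakly dependent* with coefficients $\epsilon_r\downarrow0$ if

$$|\mathrm{Cov}(G(X_{i_1},\dots,X_{i_u}),H(X_{j_1},\dots,X_{j_v}))|\le\psi(G,H,u,v)\,\epsilon_r$$

for all Lipschitz $G,H$ bounded by 1 in absolute value and all $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$.

Hwang and Shin (2016) work with

$$\psi_1=\min(u,v)\,\mathrm{Lip}(G)\mathrm{Lip}(H),\qquad \psi_2=4(u+v)\min\{\mathrm{Lip}(G),\mathrm{Lip}(H)\}.$$

We cover both by one condition.

**(W)** There are $a>4$ and $C<\infty$ such that, whenever $\mathrm{Lip}(G)\le L$ and $\mathrm{Lip}(H)\le L$, the covariance in Definition 1 is at most

$$C\{(u+v)L+uvL^2\}\,r^{-a}$$

in absolute value.

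Since $\psi_1\le uvL^2$ and $\psi_2\le4(u+v)L$, either type of dependence with $\epsilon_r=O(r^{-4-\nu})$, $\nu>0$, implies (W). The form of the bound comes from the λ-dependence of Doukhan and Wintenberger (2007). By separating real and imaginary parts, (W) extends to complex $G,H$, with $4C$ in place of $C$ and $\mathrm{Cov}(G,H)=E(GH)-EG\,EH$.

## 3 Large sample analysis

Let $f$ be the density of $X_0$, let $I$ be a compact interval, and let $h=h_n\to0$ be positive. Put

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),$$

and let $\hat\theta_n$ be any measurable maximizer of $\hat f_n$ over $I$.

**Assumption 1** The following hold for some integers $\rho\ge2$ and $\phi\ge2$.

(B1) The density $f$ is of class $C^{\rho+2}$ on an open neighborhood of $I$. It has a unique maximizer $\theta$ over $I$, and $\theta$ is interior to $I$.

(B2) The kernel $K$ is twice differentiable, $K'$ and $K''$ are Lipschitz, and $K$ decreases rapidly: $|y|^NK(y)\to0$ as $|y|\to\infty$, for every $N$. Moreover, $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<\rho$.

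(B3) The density $f$ and the densities of the pairs $(X_0,X_r)$, $r\ge1$, are bounded by a common constant.

(B4) Near $\theta$, $f$ is of class $C^\phi$, with $f^{(j)}(\theta)=0$ for $1\le j<\phi$ and $f^{(\phi)}(\theta)\ne0$.

We begin with the convergence rate, which is the first half of the proof of normality.

**Theorem 1** *Let (W) and (B1)–(B4) hold. There is a constant $C$ such that, for all large $n$ and all $z>0$,*

$$P(|\hat\theta_n-\theta|>z)\le C\,\{(nh^3)^{-1/2}+h^\rho\}\,z^{1-\phi}.$$

*Hence $\hat\theta_n$ is consistent if $nh^3\to\infty$, and $\hat\theta_n-\theta=O_p((nh^3)^{-1/(2\phi-2)})$ if $h=O(n^{-1/(2\rho+3)})$.*

For the main result, set

$$\delta_{\rho,K}=\frac{(-1)^\rho}{\rho!}\int y^\rho K(y)\,dy,\qquad \lambda_{k,K}=\int K^{(k)}(y)^2\,dy.$$

**Theorem 2** *Let (W) and (B1)–(B3) hold, and let $f''(\theta)\ne0$. If $h=O(n^{-1/(2\rho+3)})$ and $nh^5\to\infty$, then*

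$$\sqrt{nh^3}\,\Big(\hat\theta_n-\theta+h^\rho\delta_{\rho,K}\frac{f^{(\rho+1)}(\theta)}{f''(\theta)}\Big)\xrightarrow{\mathcal D}N(0,\sigma^2(\theta)),\qquad \sigma^2(\theta)=\frac{\lambda_{1,K}f(\theta)}{f''(\theta)^2}.\tag{1}$$

*In particular, if $hn^{1/(2\rho+3)}\to c\ge0$, then*

$$\sqrt{nh^3}\,(\hat\theta_n-\theta)\xrightarrow{\mathcal D}N(b(\theta),\sigma^2(\theta)),\qquad b(\theta)=-c^{(2\rho+3)/2}\,\delta_{\rho,K}\frac{f^{(\rho+1)}(\theta)}{f''(\theta)}.\tag{2}$$

*Remark 1* Theorem 2 contains Theorem 3 of Hwang and Shin (2016). They assume $\psi_1$-dependence with $\epsilon_r=O(r^{-12-\nu})$ or $\psi_2$-dependence with $\epsilon_r=O(r^{-9-\nu})$, and each implies (W). Their (A1) gives $f\in C^{2\rho}\subset C^{\rho+2}$. Their (A2), with their standing requirement that $K$ decrease rapidly, gives (B2), and their (A3) gives (B3).

Two points are implicit in their statement. First, $\theta$ must be interior, as their use of $\hat f_n'(\hat\theta_n)=0$ presupposes. Otherwise $\hat\theta_n-\theta$ has a fixed sign and cannot have this normal limit. Second, their bias constant is $-\lim(nh^{2\rho+3})^{1/2}$, which presupposes that the limit exists. Statement (1) holds whether or not it does.

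Their uniform bound for $\hat f_n''-E\hat f_n''$ has order $(\log n/(nh^5))^{1/2}$, which need not tend to zero when $nh^5\to\infty$. Our proof covers this whole range of bandwidths.

*Remark 2* Rapid decrease of $K$ is used only to make $y^\rho K$, $K'$ and $K''$ integrable and to localize the bias. This integrability alone suffices if $f$ has bounded continuous derivatives up to order $\rho+2$ on $\mathbb R$, since no cutoff is then needed in the proof of Lemma 1(a).

*Remark 3* The bandwidths in Theorem 2(a) of Hwang and Shin (2016) are $O(n^{-1/(2\rho+3)})$. Under (W), our Theorem 1 therefore removes the logarithm from their rate $(\log n/(nh^3))^{1/(2\phi-2)}$. They state that rate assuming only $\epsilon_r\to0$, but the proposition below shows that some decay condition is necessary. We do not treat their almost complete convergence statements, or consistency beyond the range of Theorem 1.

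**Proposition 1** *Let $K$ be the Gaussian kernel, $I=[-1,1]$, and $\hat\theta_n$ the smallest maximizer. There is a $\psi_2$-weakly dependent sequence with standard normal marginals, satisfying (A1)–(A4) of Hwang and Shin (2016), for which $P(|\hat\theta_n-\theta|\le z_n)\to0$ whenever $z_n=o(n^{-1/6})$.*

For this sequence and the admissible bandwidth $h=n^{-1/5}$, their Theorem 2(a) would give the rate $n^{-1/5}\sqrt{\log n}=o(n^{-1/6})$. The proposition plays no part in the proofs of Theorems 1 and 2.

## 4 Conclusion

Under (W) and the conditions of Theorem 2, the rate and the linearization of the kernel mode estimator follow from pointwise mean errors of two derivative estimators. Dependence enters only through one sum of covariances and one factorization of a characteristic function. Any polynomial decay of order greater than four suffices for both. We do not claim that this order is optimal.

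## Appendix

### Two lemmas on density derivative estimators

In both lemmas, (W) and (B1)–(B3) are assumed. The letter $C$ denotes constants that may change from line to line but do not depend on $n$, on $x\in I$ or on the lag $r$.

**Lemma 1** *Let $k\in\{1,2\}$ and $Y_i=K^{(k)}((x-X_i)/h)$. Uniformly in $x\in I$ and in finite sets $A\subset\mathbb Z$,*

(a) $\ E\hat f_n^{(k)}(x)=f^{(k)}(x)+h^\rho\delta_{\rho,K}f^{(k+\rho)}(x)+o(h^\rho)$,

(b) $\ \mathrm{Var}\sum_{i\in A}Y_i=|A|\,h\,\{\lambda_{k,K}f(x)+o(1)\}$.

Write $\Delta_n=\hat f_n-f$. Since $\hat f_n^{(k)}(x)=(nh^{k+1})^{-1}\sum_{i=1}^nY_i$, the lemma gives, for large $n$,

$$\sup_{x\in I}E|\Delta_n^{(k)}(x)|\le C\{(nh^{2k+1})^{-1/2}+h^\rho\},\qquad k=1,2.\tag{3}$$

The supremum in (3) is outside the expectation.

**Lemma 2** *If $nh^5\to\infty$, then $\sqrt{nh^3}\,\{\hat f_n'(\theta)-E\hat f_n'(\theta)\}\xrightarrow{\mathcal D}N(0,\lambda_{1,K}f(\theta))$.*

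### Proofs

*Proof of Lemma 1* If a function $g$ decreases rapidly and $g'$ is Lipschitz, then $g'$ decreases rapidly. To see this, take $s=|y|^{-N}$ in

$$|g'(y)|\le|g(y+s)-g(y)|/s+s\,\mathrm{Lip}(g').$$

Thus $K'$ and $K''$ decrease rapidly.

(a) Multiply $f$ by a smooth cutoff to obtain a compactly supported $f_0\in C^{\rho+2}(\mathbb R)$ that equals $f$ within some distance $\varrho>0$ of $I$. In

$$E\hat f_n^{(k)}(x)=h^{-k}\int K^{(k)}(y)f(x-hy)\,dy,$$

replacing $f$ by $f_0$ causes an error of at most $Ch^{-k}\int_{|y|\ge\varrho/h}|K^{(k)}|=o(h^\rho)$. After $k$ integrations by parts, the new expression is $\int K(y)f_0^{(k)}(x-hy)\,dy$.

Expand $f_0^{(k)}$ about $x$ to order $\rho$. By (B2), the Taylor polynomial contributes the two main terms of (a). The remainder contributes at most $h^\rho\int|y^\rho K(y)|\,\omega(h|y|)\,dy$, where $\omega$ is the bounded modulus of continuity of $f_0^{(k+\rho)}$. This is $o(h^\rho)$ by dominated convergence.

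(b) By (B3) and a change of variables, $E|Y_0|\le Ch$ and $E|Y_0Y_r|\le Ch^2$ for $r\ge1$. So $|\mathrm{Cov}(Y_0,Y_r)|\le Ch^2$. Condition (W), with $u=v=1$ and $L=C/h$, also gives $|\mathrm{Cov}(Y_0,Y_r)|\le Ch^{-2}r^{-a}$. Splitting at $m=\lceil h^{-4/a}\rceil$ and using $a>4$, we get

$$\sum_{r\ge1}|\mathrm{Cov}(Y_0,Y_r)|\le C(mh^2+h^{-2}m^{1-a})\le Ch^{2-4/a}=o(h).$$

The variance in (b) differs from $|A|\,\mathrm{Var}\,Y_0$ by at most $2|A|$ times this sum. Finally,

$$\mathrm{Var}\,Y_0=h\int K^{(k)}(y)^2f(x-hy)\,dy+O(h^2)=h\{\lambda_{k,K}f(x)+o(1)\}$$

uniformly on $I$, because $\sup_{x\in I}|f(x-hy)-f(x)|$ is bounded and tends to zero for each $y$. □

*Proof of Lemma 2* Take $k=1$ and $x=\theta$ in Lemma 1. Put $\xi_i=(nh)^{-1/2}(Y_i-EY_i)$ and $s^2=\lambda_{1,K}f(\theta)$. The statistic in question is $\sum_{i=1}^n\xi_i$. Define

$$p=\lceil n^{2/5}\rceil,\qquad q=\lceil n^{8/(5a)}\rceil,\qquad \tau=\Big\lfloor\frac n{p+q}\Big\rfloor,$$

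$$U_j=\sum_{i=1}^p\xi_{(j-1)(p+q)+i},\qquad T_j=U_1+\dots+U_j.$$

Since $a>4$, we have $q=o(p)$ and so $\tau p/n\to1$. By Lemma 1(b), the centered variable $\sum_{i=1}^n\xi_i-T_\tau$ has variance $(1-\tau p/n)(s^2+o(1))\to0$. It is therefore enough to treat $T_\tau$.

Fix $t\in\mathbb R$, on which constants may now depend, and write $\iota=\sqrt{-1}$. Lemma 1(b) gives $\tau EU_1^2\to s^2$. Since $K'$ is bounded,

$$|U_1|\le Cp/\sqrt{nh}\le C(nh^5)^{-1/10}\to0.$$

Hence $\tau E|U_1|^3\to0$. It follows that $Ee^{\iota tU_1}=1-t^2s^2/(2\tau)+o(1/\tau)$, and so $(Ee^{\iota tU_1})^\tau\to e^{-t^2s^2/2}$.

The variables $e^{\iota tT_{j-1}}$ and $e^{\iota tU_j}$ are functions of $(j-1)p$ and $p$ observations, separated by a lag of at least $q$. Both functions have Lipschitz constant at most $L=C(nh^3)^{-1/2}$. By telescoping and (W),

$$\big|Ee^{\iota tT_\tau}-(Ee^{\iota tU_1})^\tau\big|\le\sum_{j=2}^\tau\big|\mathrm{Cov}(e^{\iota tT_{j-1}},e^{\iota tU_j})\big|\le C\tau(nL+npL^2)\,q^{-a}.$$

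As $\tau\le n^{3/5}$, $\tau p\le n$ and $q^{-a}\le n^{-8/5}$, the right side is at most $C(L+n^{2/5}L^2)$. This tends to zero because $n^{2/5}L^2=C(nh^5)^{-3/5}$. □

*Proof of Theorem 1* The ratio $\{f(\theta)-f(x)\}/|x-\theta|^\phi$ is positive and continuous on $I\setminus\{\theta\}$. By (B4), it tends to $|f^{(\phi)}(\theta)|/\phi!>0$ at $\theta$. It is therefore bounded below by some $\kappa>0$. Since $\hat f_n(\hat\theta_n)\ge\hat f_n(\theta)$,

$$\kappa|\hat\theta_n-\theta|^\phi\le f(\theta)-f(\hat\theta_n)\le\Delta_n(\hat\theta_n)-\Delta_n(\theta)=\int_\theta^{\hat\theta_n}\Delta_n'(x)\,dx.$$

Suppose that $|\hat\theta_n-\theta|>z$. Then $\max(z,|x-\theta|)\le|\hat\theta_n-\theta|$ for every $x$ between $\theta$ and $\hat\theta_n$. Division by $|\hat\theta_n-\theta|^\phi$ gives

$$\kappa\le\int_I\frac{|\Delta_n'(x)|}{\max(z,|x-\theta|)^\phi}\,dx.$$

The right side does not involve $\hat\theta_n$. By Markov's inequality and Tonelli's theorem,

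$$P(|\hat\theta_n-\theta|>z)\le\frac1\kappa\,\sup_{x\in I}E|\Delta_n'(x)|\int_{\mathbb R}\frac{dy}{\max(z,|y|)^\phi}=\frac{2\phi\,z^{1-\phi}}{\kappa(\phi-1)}\,\sup_{x\in I}E|\Delta_n'(x)|.$$

Now apply (3) with $k=1$. □

*Proof of Theorem 2* Put $d_n=(nh^3)^{-1/2}$, so that $d_n\to0$ and $h^\rho=O(d_n)$. Condition (B4) holds with $\phi=2$, and Theorem 1 gives $\hat\theta_n-\theta=O_p(d_n)$. With probability tending to one, $\hat\theta_n$ is thus interior to $I$. On that event, since $f'(\theta)=0$,

$$0=\hat f_n'(\hat\theta_n)=\hat f_n'(\theta)+f'(\hat\theta_n)+R_n,\qquad R_n=\int_\theta^{\hat\theta_n}\Delta_n''(x)\,dx.\tag{4}$$

Fix $M,\eta>0$. If $|\hat\theta_n-\theta|\le Md_n$, then $|R_n|$ is at most the integral of $|\Delta_n''|$ over $I\cap[\theta-Md_n,\theta+Md_n]$. Using Markov's inequality and Tonelli's theorem again,

$$P(|R_n|>\eta d_n)\le P(|\hat\theta_n-\theta|>Md_n)+\frac{2M}{\eta}\sup_{x\in I}E|\Delta_n''(x)|.$$

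The last term tends to zero by (3) and $nh^5\to\infty$. Letting $n\to\infty$ and then $M\to\infty$ shows that $R_n=o_p(d_n)$.

Also $f'(\hat\theta_n)=f''(\theta)(\hat\theta_n-\theta)+o_p(d_n)$. Hence (4) and Lemma 1(a) give

$$-f''(\theta)(\hat\theta_n-\theta)=\{\hat f_n'(\theta)-E\hat f_n'(\theta)\}+h^\rho\delta_{\rho,K}f^{(\rho+1)}(\theta)+o_p(d_n).$$

Lemma 2 now yields (1). If $hn^{1/(2\rho+3)}\to c$, then $h^\rho/d_n\to c^{(2\rho+3)/2}$, and (2) follows. □

*Proof of Proposition 1* Let $(Z_{k,i})_{i\in\mathbb Z}$, $k\ge1$, be independent stationary Gaussian AR(1) sequences with mean 0, variance 1 and coefficients $s_k=1-8^{-k}$. Put $X_i=\sum_k2^{-k/2}Z_{k,i}$. The marginal is standard normal, so $\theta=0$. The covariance $\gamma(r)=\sum_k2^{-k}s_k^{|r|}$ is convex on $r\ge0$ and decreases to zero. The single term with $2n\le8^k<16n$ shows that $\gamma(n)\ge\frac12(16n)^{-1/3}$.

We first check the hypotheses. The smoothness conditions are clear, and the pair densities are uniformly bounded because $0<\gamma(r)\le\gamma(1)<1$ for $r\ge1$. The variables $X_j-\sum_k2^{-k/2}s_k^jZ_{k,0}$, $j\ge r$, are jointly independent of $(X_i)_{i\le0}$, and each subtracted sum has variance $\gamma(2j)\le\gamma(r)$. So the covariance in Definition 1 is at most $2v\,\mathrm{Lip}(H)\sqrt{\gamma(r)}$ in absolute value. By time reversal, it is also at most $2u\,\mathrm{Lip}(G)\sqrt{\gamma(r)}$. This is $\psi_2$-dependence with $\epsilon_r=\sqrt{\gamma(r)}$. The covariance requirement in (A3) follows from the classical bound for a Gaussian pair,

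$$|\mathrm{Cov}(G(X_0),H(X_r))|\le\gamma(r)\,\mathrm{Lip}(G)\mathrm{Lip}(H).$$

By Pólya's criterion, an even sequence that is convex on $r\ge0$ and decreases to zero is a covariance function. This applies to $\max\{\gamma(r)-\gamma(n),0\}$. Hence $(X_i)_{1\le i\le n}$ has the law of $(V_i+S)_{1\le i\le n}$, where $S\sim N(0,\gamma(n))$ is independent of the Gaussian vector $V$.

Fix $V$, and let $T(w)$ be the mode estimate when $S=w$. Then $T(w)-w$ is the smallest maximizer over $I-w$ of the kernel estimate built from $V$. Suppose that $|w|,|w'|\le\frac14$ and $|T(w)|,|T(w')|\le z_n\le\frac12$. Both $T(w)-w$ and $T(w')-w'$ lie in $(I-w)\cap(I-w')$. Each is the smallest maximizer over this intersection, so they coincide, and $|w-w'|\le2z_n$. Therefore

$$P(|\hat\theta_n|\le z_n)\le P(|S|>\tfrac14)+\frac{2z_n}{\sqrt{2\pi\gamma(n)}}\to0.\qquad\square$$
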